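# Exact convergence exponents of a multi-inertial cyclic projection algorithm for split problems with scalar outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huyen, Ha and Tuyen solve a split system of $N+1$ cocoercive equations by a shrinking projection algorithm that treats one equation at a time and uses $k$ inertial terms. We determine how these two features interact when every equation has a scalar output and a Hölder error bound of order $p>1$ holds. Under the cyclic control, the answer depends on $m=\lfloor k/(N+1)\rfloor$. If $m=0$, the worst-case error has order $n^{-1/(p-1)}$ for all bounded inertial coefficients, just as without inertia. If $m\ge1$, explicit problem-independent coefficients give the error $O(\exp(-\kappa n^{m/(m+1)}))$, and no bounded coefficients fixed in advance improve the exponent. If the equations also have linearly independent directions, $N\ge1$ and $k\ge2$, then an aperiodic index control attains the exponent $(k-1)/k$, which is optimal among all index controls.

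*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K05, 90C25.

*Key words and phrases.* Shrinking projection, multi-step inertia, index control, rate of convergence, lower bound.

## 1. Introduction

We study the split common solution problem for monotone operator equations. It asks for a point of the set $\Xi$ determined by the following data.

- **(O1)** For $i\in J=\{0,\dots,N\}$, $H_i$ is a real Hilbert space and $f_i\in H_i$.
- **(O2)** The operator $F_i:H_i\to H_i$ is $\gamma_i$-cocoercive, with $\gamma_i>0$.
- **(O3)** The operator $L_i:H_0\to H_i$ is bounded and linear, and $L_0$ is the identity.
- **(O4)** The set $\Xi=\{x\in H_0:F_i(L_ix)=f_i\text{ for all }i\in J\}$ is nonempty.

We write
$$G_i(x)=L_i^*(F_i(L_ix)-f_i),\qquad \operatorname{res}(x)=\max_{i\in J}\|G_i(x)\|.$$

Ha, Tuyen and Huyen [6] treated this problem with one inertial term and the resolvent of $\sum_iG_i$. In [7] the same authors made two changes. To make a step cheaper, they used the resolvent of a single $G_{c(n)}$, selected by an index control mapping $c$. To gain speed, they used $k$ inertial terms with arbitrary bounded coefficients. They proved strong convergence for a hybrid version and for a version based on the shrinking projection method of [10]. Their evidence for acceleration consists of two experiments, both with $k=N=3$.

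The two changes compete with each other. Under the cyclic control, the current equation was last treated $N+1$ steps ago. If $k\le N$, that step has already left the inertial memory. This suggests two questions.

- **(Q1)** How many inertial terms are needed to accelerate a cycle of length $N+1$, and what do further terms add?
- **(Q2)** Can a different index control make better use of the same memory?

We answer both for the shrinking projection algorithm on problems with *scalar outputs*:

- **(O5)** For each $i$, the range of $G_i$ lies in a line $\mathbb Ra_i$, where $\|a_i\|=1$.

This holds whenever $L_i$ has rank one or $F_i-f_i$ takes its values in a line through the origin. It covers finite systems of linear equations and inequalities, and both experiments in [7]. To pass from residuals to distances we use the Hölder error bound of order $p\ge1$:

- **(E$_p$)** On each bounded set, $d(x,\Xi)^p\le C\operatorname{res}(x)$ for some constant $C$.

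Under (O1)–(O5) and (E$_p$) with $p>1$, the results for the cyclic control are as follows.

| Number of inertial terms | Bound for $\Vert x_n-P_\Xi(x_0)\Vert$ | Optimality |
|---|---|---|
| $k\le N$ | $O(n^{-1/(p-1)})$ for all bounded coefficients | the order is attained |
| $m(N+1)\le k<(m+1)(N+1)$, $m\ge1$ | $O(\exp(-\kappa n^{m/(m+1)}))$ for explicit coefficients | the exponent cannot be improved, already for $p=2$ |

Thus only complete cycles of memory count, and each of them raises the exponent: $\frac12,\frac23,\frac34,\dots$. No constraint qualification is needed, and the coefficients do not depend on $p$, $\gamma_i$ or $\|L_i\|$. Here and below, optimality of a positive exponent refers to the class of problems satisfying (O1)–(O5) and some Hölder error bound, and to bounded coefficients fixed in advance, as in [7].

For (Q2), no periodic control has a better exponent than the cyclic one. When the directions $a_i$ are linearly independent, however, an aperiodic index control attains $(k-1)/k$. For $k=N=3$, every periodic control has a polynomial worst case, while the aperiodic one gives $O(\exp(-\kappa n^{2/3}))$.

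The closest rate theorem we know is that of Borwein, Li and Tam [3]. It gives polynomial rates for non-inertial quasi-cyclic iterations under Hölder regularity, and linear rates under linear regularity. Alves et al. [1] prove polynomial complexity bounds for a strongly convergent inertial proximal method. Maulén, Fierro and Peypouquet [8] compare linear rates with and without one-step inertia. Convergence theories for several inertial terms appear in [4, 5]. We know of no earlier result that determines how the rate of a cyclic projection algorithm depends on the number of inertial terms. Our proofs borrow two classical ideas: geometric growth of trial steps, as in unbounded search [2], and the resisting oracle [9].

Section 2 recalls the algorithm and describes its cuts. Section 3 contains the upper bound (Theorem 3.1), the lower bound (Theorem 3.2) and the aperiodic control (Theorem 3.3). Section 4 applies the results to an example from [7].

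## 2. Preliminaries

An integer $n\ge0$ is a *visit* to $i$ if $c(n)=i$. The mapping $c:\mathbb N\to J$ is an *index control mapping* if, for some $\omega$, any $\omega$ consecutive integers contain a visit to every index. We fix such a mapping and an integer $k\ge1$.

**Algorithm SP** ([7, Algorithm 2]).

**Step 1.** Fix bounded real sequences $\{\varrho_{t,n}\}_n$ for $1\le t\le k$, and points $x_{-k},\dots,x_0\in H_0$. Put $\mathcal C_{-1}=H_0$ and $n=0$.

**Step 2.** Put $y_n=x_n+\sum_{t=1}^k\varrho_{t,n}(x_{n+1-t}-x_{n-t})$.

**Step 3.** Solve $z_n+G_{c(n)}(z_n)=y_n$.

**Step 4.** Put $\mathcal C_n=\{x\in\mathcal C_{n-1}:\|z_n-x\|\le\|y_n-x\|\}$ and $x_{n+1}=P_{\mathcal C_n}(x_0)$. Increase $n$ by one and return to Step 2.

We write $x_\star=P_\Xi(x_0)$ and $e_n=\|x_n-x_\star\|$.

**Lemma 2.1** ([7, Proposition 3.1, Theorem 3.2 and its proof]). *Under (O1)–(O4), the algorithm is well defined, $\Xi\subset\mathcal C_n$ for all $n$, and $e_n\to0$.*

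Since projections are nonexpansive, we also have $e_n\le e_0$.

**Lemma 2.2** (Yen [11]). *Let $r_\sigma$, $\sigma\in\Sigma$, be finitely many continuous affine functions that are all nonpositive at some point. For $S\subset\Sigma$ and $U\in[0,\infty)^S$, let $\Pi_S(U)$ be the projection of $x_0$ onto $\{x:r_\sigma(x)\le U_\sigma,\ \sigma\in S\}$. There is $K\ge1$ such that, for all $S,U,U'$,*
$$\|\Pi_S(U)-\Pi_S(U')\|\le K\max_{\sigma\in S}|U_\sigma-U'_\sigma|.$$

The finite-dimensional statement in [11] suffices, because $\Pi_S(U)-x_0$ lies in the span of the gradients of the $r_\sigma$.

From now on, (O1)–(O5) are assumed. Each $G_i$ is Lipschitz continuous and satisfies
$$\langle G_i(x)-G_i(x'),x-x'\rangle\ge\gamma_i\|F_i(L_ix)-F_i(L_ix')\|^2 .$$
Taking $x'=x_\star$ shows that the $i$-th equation is equivalent to $G_i(x)=0$. Taking $x-x'\perp a_i$ shows that
$$G_i(x)=\varphi_i(\langle a_i,x\rangle)a_i,$$
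where $\varphi_i$ is nondecreasing and Lipschitz continuous.

The zero set of $\varphi_i$ is a closed interval $Z_i$. Its finite endpoints define the affine functions $\langle a_i,x\rangle-\max Z_i$ and $\min Z_i-\langle a_i,x\rangle$, which we call the *faces* of $i$. Let $r_\sigma$, $\sigma\in\Sigma$, be the list of all faces. Then $|\Sigma|\le2N+2$ and $\Xi=\{x:r_\sigma(x)\le0,\ \sigma\in\Sigma\}$. Two faces of the same index are never positive at the same point.

If no face of $c(n)$ is positive at $y_n$, then $z_n=y_n$ and Step 4 adds no constraint. If a face $\sigma$ of $c(n)$ is positive at $y_n$, then $0<r_\sigma(z_n)<r_\sigma(y_n)$, and Step 4 adds the constraint
$$r_\sigma(x)\le\tfrac12\bigl(r_\sigma(y_n)+r_\sigma(z_n)\bigr).\tag{2.1}$$
Hence
$$\mathcal C_{n-1}=\{x:r_\sigma(x)\le U_\sigma(n),\ \sigma\in\Sigma\},$$
with *levels* $U_\sigma(n)\in(0,\infty]$ that do not increase with $n$.

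If $x_n$ violates (2.1), we call $n$ a *move on $\sigma$*. The new constraint is then active at $x_{n+1}$, and we put
$$u_n=r_\sigma(x_{n+1})=U_\sigma(n+1),\qquad\delta_n=r_\sigma(x_n)-u_n>0 .$$
If $n$ is not a move, then $x_{n+1}=x_n$, and we put $\delta_n=0$. For a face $\sigma$ of $c(n)$ and $\tau=r_\sigma(x_n)-r_\sigma(y_n)$, formula (2.1) gives
$$0\le\tau<r_\sigma(x_n)\quad\Longrightarrow\quad n\text{ is a move on }\sigma\text{ and }\delta_n>\tau.\tag{2.2}$$

**Lemma 2.3.** *The following statements hold.*

(i) *$\|x_{n+1}-x_n\|\le K\delta_n$ and $e_n\le Kd(x_n,\Xi)$.*

(ii) *If $\Pi_S(0)=x_\star$, then $e_n\le K\max_{\sigma\in S}U_\sigma(n)$.*

(iii) *For all large $n$ and all $l\ge n$, we have $e_l\le Ke_n$.*

(iv) *There is $C$ such that $\|G_{c(l)}(x_n)\|\le C\sum_{j=n-k}^{l}\delta_j$ whenever $k\le n\le l$.*

*Proof.* (i) At a move on $\sigma$, raising the level $u_n$ to $r_\sigma(x_n)$ changes the projection from $x_{n+1}$ to $x_n$. Also, $x_n=\Pi_\Sigma\bigl((r_\sigma(x_n)^+)_\sigma\bigr)$, since the corresponding polyhedron contains $x_n$ and lies in $\mathcal C_{n-1}$. Apply Lemma 2.2 and use $r_\sigma(x_n)^+\le d(x_n,\Xi)$.

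(ii) We may assume that the levels in $S$ are finite. Lowering them to zero gives a polyhedron that contains $x_\star$ and lies in $\{r_\sigma\le0,\ \sigma\in S\}$. The projection of $x_0$ onto it is therefore $x_\star$, and Lemma 2.2 applies.

(iii) Let $S$ be the set of faces with $r_\sigma(x_n)=U_\sigma(n)$. These levels are at most $e_n$, and $x_n=\Pi_S(U(n))$. Thus $\|\Pi_S(0)-x_\star\|\le(K+1)e_n$. There are finitely many sets $S$, so $\Pi_S(0)=x_\star$ when $n$ is large. Now apply (ii) at time $l$.

(iv) Since $x_{l+1}\in\mathcal C_l$, we have $\|G_{c(l)}(z_l)\|=\|y_l-z_l\|\le2\|y_l-x_{l+1}\|$. By (i) and Step 2, this quantity and $\|z_l-x_n\|$ are at most a constant times the stated sum. The Lipschitz continuity of $G_{c(l)}$ completes the proof. □

## 3. Main results

The following number measures how much of its own past each equation can see.

**Definition 3.1.** The *depth* $m(c,k)$ is the largest integer $m\ge0$ such that any $k$ consecutive nonnegative integers contain at least $m$ visits to every index.

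We always have $m(c,k)\le\lfloor k/(N+1)\rfloor$. Equality holds for the cyclic control $c(n)=n\bmod(N+1)$.

### 3.1. Upper bounds

We begin with the rate that all coefficients achieve, including zero coefficients.

**Proposition 3.1.** *If (E$_p$) holds with $p>1$, then $e_n=O(n^{-1/(p-1)})$ for every index control mapping and all bounded coefficients.*

*Proof.* Put $S_n=\sum_{l\ge n}\delta_l$. The sizes of the moves on $\sigma$ from time $n$ onward sum to at most $r_\sigma(x_l)\le e_l$, where $l$ is the first of them. For large $n$, Lemma 2.3 therefore gives $e_n/K\le S_n\le|\Sigma|Ke_n$ and
$$S_{n+\omega}^p\le S_n^p\le C\operatorname{res}(x_n)\le C'(S_{n-k}-S_{n+\omega}).$$
So $s_j=S_{j(k+\omega)}$ eventually satisfies $s_{j+1}^p\le C'(s_j-s_{j+1})$. If $s_{j+1}>0$, the cases $s_{j+1}\ge s_j/2$ and $s_{j+1}<s_j/2$ both give a fixed positive lower bound for $s_{j+1}^{1-p}-s_j^{1-p}$. Summing proves the assertion. □

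We now define the accelerating coefficients. For $m\ge1$ and $R\ge1$, put
$$\theta_1(R)=3,\qquad\theta_s(R)=\exp(-R^{s-1})\quad(2\le s\le m).$$
Let $n_1>n_2>\cdots$ be the visits to $c(n)$ that precede $n$. We want
$$y_n=x_n+\sum_{s=1}^m\theta_s(R)\,(x_{n_s+1}-x_{n_s}).\tag{3.1}$$
The first term triples the last step made by the current equation. If that overshoots, the next visits try again with rapidly decreasing fractions of the same step. To implement this, set $\varrho_{t,0}=0$ and, for $2^j\le n<2^{j+1}$ and $1\le t\le k$,
$$\varrho_{t,n}=\begin{cases}\theta_s\bigl(2^{j/(m+1)}\bigr)&\text{if }n-t=n_s\text{ for some }s\le m,\\0&\text{otherwise.}\end{cases}\tag{3.2}$$
These numbers lie in $[0,3]$ and depend only on $c$, $k$ and $m$.

**Proposition 3.2.** *Let $1\le m\le k$. There are $\kappa>0$ and $R_0$, depending only on $k$, $N$, $K$ and $e_0$, with the following property. Let $R\ge R_0$, and let $I$ be a finite interval of at least $R^{m+1}$ nonnegative integers such that*

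(a) *any $k$ consecutive members of $I$ contain at least $m$ visits to each $i$ with $G_i\ne0$;*

(b) *formula (3.1) holds whenever $n,n-k\in I$ and $G_{c(n)}\neq0$.*

*Then $\delta_n<\exp(-\kappa R^m)$ for $2k$ consecutive members $n$ of $I$.*

*Proof.* Let $\kappa\in(0,1]$, to be fixed at the end, and put
$$\Lambda=\kappa R^m,\qquad\varepsilon=e^{-\Lambda},\qquad E=1+e_0,\qquad A=(k+1)K+4 .$$
The constants $C$ below depend only on $k$, $N$ and $K$. We take $R$ large in terms of these quantities, $E$ and $\kappa$. In particular, $\sum_s\theta_s\le4$ and $4E\le1/\varepsilon$. Note that $r_\sigma(x_n)\le E$ for all $\sigma$ and $n\ge0$.

When (3.1) holds, the number $\tau$ in (2.2) is
$$\tau=\sum_{s=1}^m\pm\theta_s\delta_{n_s}.\tag{3.3}$$
The sign is positive for moves on $\sigma$ and negative for moves on the other face of the same index.

Let $I'$ be $I$ without its first $2k$ members, and put $M_n=\max_{n-2k\le j<n}\delta_j$. Suppose that the conclusion fails. Then
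$$\varepsilon\le M_n\le E\qquad(n\in I').$$
Call $l\in I'$ a *peak* if $\delta_l\ge M_l/2$. On a stretch without peaks, $M_n$ is nonincreasing and is at least halved every $2k$ steps. Such a stretch has length at most $C\Lambda$.

Let $V_\sigma(n)$ be $U_\sigma(n)$ truncated to the interval $[\varepsilon^2,E]$, and put
$$Q(n)=\sum_{\sigma\in\Sigma}\log V_\sigma(n).$$
This potential is nonincreasing, and its total decrease is at most $3|\Sigma|\Lambda$. We divide the rest of the proof into three claims.

**Claim 1.** *Let $q$ be a move with $q,q+k\in I'$, and let $q'\le q+k$ be the next visit to $c(q)$. Suppose that $\delta_j\le\lambda$ for $q-k\le j<q'$ and that $u_q>A\lambda$. Then $\delta_{q'}>3\delta_q$.*

Let $q$ be a move on $\sigma$. By Lemma 2.3(i),
$$r_\sigma(x_j)\ge u_q-(k+1)K\lambda>4\lambda\qquad(q-k\le j\le q').$$
So there is no move on the opposite face in this range. At time $q'$, formula (3.3) gives $3\delta_q\le\tau\le4\lambda$, and (2.2) proves the claim.

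**Claim 2.** *Let $l<l'$ be consecutive peaks, and put $g=Q(l)-Q(l')$. Then*
$$\log(\delta_l/\delta_{l'})\le CR(1+g),\qquad l'-l\le CR(1+g).$$

We have $\delta_l\le M_{l+1}\le2\delta_l$ and $\delta_{l'}\ge M_{l'}/2$. In view of the halving property, it suffices to prove
$$\log(M_{l+1}/M_{l'})\le CR(1+g).\tag{3.4}$$
The left side is at most $2\Lambda\le2R^m$. Hence (3.4) holds if $g\ge\Lambda$ or $2(1+g)>R^{m-1}$. This includes the case $m=1$.

Otherwise, take the least $s\in\{2,\dots,m\}$ for which $w=R^{s-1}\ge2(1+g)$, and put $\theta=\theta_s=e^{-w}$. Then $R\le w\le2R(1+g)$.

Suppose that $q\in[l,l')$ is a move on $\sigma$ with $\delta_q\ge\varepsilon$. Then $V_\sigma(l)\ge V_\sigma(q)\ge\delta_q$ and $V_\sigma(q+1)\ge e^{-g}V_\sigma(l)>\varepsilon^2$. Thus $V_\sigma(q+1)=u_q$, and
$$\delta_q\le V_\sigma(l)\le e^gu_q\le\theta^{-1/2}u_q.\tag{3.5}$$

We first show that
$$M_{t+1}\ge\theta^2M_t\qquad(l<t<l').\tag{3.6}$$
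Let $t$ be the first time at which this fails, and put $q=t-2k$. Then $\delta_q=M_t$, and $\delta_j<\theta^2\delta_q$ for $q<j\le t$. We have $q\ge l$, since otherwise $\delta_l<\theta^2M_t\le2\theta^2\delta_l$. Moreover, $M_q\le\theta^{-4k}\delta_q$. This follows from the minimality of $t$ if $q>l$, and from the definition of a peak if $q=l$.

Let $q$ be a move on $\sigma$, and let $n\le q+k$ be the $s$-th visit to $c(q)$ after $q$. Then $n_s=q$. The coefficients with index greater than $s$ are at most $\theta^R$. So, at time $n$, formula (3.3) gives
$$|\tau-\theta\delta_q|\le4\theta^2\delta_q+m\theta^{R-4k}\delta_q\le\tfrac12\theta\delta_q .$$
By (3.5) and Lemma 2.3(i),
$$r_\sigma(x_n)\ge(\theta^{1/2}-kK\theta^2)\delta_q>2\theta\delta_q .$$
Now (2.2) yields $\delta_n>\theta\delta_q/2>\theta^2\delta_q$. This contradiction proves (3.6).

Next we show that $M_t$ stays near one of the numbers $V_\sigma(l)$. Let $l+2k<t\le l'-k$, and choose a move $q\in[t-2k,t)$, say on $\sigma$, with $\delta_q=M_t$. Let $q'$ be the next visit to $c(q)$, so that $l<q<q'<l'$. All $\delta_j$ with $q-k\le j<q'$ are at most $M_q$.

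If $u_q>AM_q$, Claim 1 gives $\delta_{q'}>3M_t$. This forces $q'\ge t$, hence $M_{q'}\le M_t$, and $q'$ would be a peak. Therefore $u_q\le AM_q\le A\theta^{-4k}M_t$. Since $A\le\theta^{-1/2}$, inequality (3.5) gives
$$M_t\le V_\sigma(l)\le\theta^{-4k-1}M_t .$$

Thus, for all these $t$, the number $\log M_t$ lies in a fixed union of $|\Sigma|$ intervals of length $(4k+1)w$. By (3.6), it decreases by at most $2w$ in one step. Its total decrease over this range of $t$ is at most $|\Sigma|(4k+3)w$. The remaining steps between $l+1$ and $l'$ contribute at most $6kw$. This proves (3.4).

**Claim 3.** *We have $|I|\le CR\Lambda$.*

Starting from the first peak, we form a chain of peaks. We stop at the last peak, or when fewer than $k$ members of $I$ remain. A peak $l$ has one of two kinds of successor.

If $u_l>2A\delta_l$, then some $j\in(l,l+k]$ has $\delta_j>2\delta_l$. Indeed, if there were none, Claim 1 with $\lambda=2\delta_l$ would produce one. The first such $j$ is a peak, and we take it as the successor.

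If $u_l\le2A\delta_l$, we take the next peak $l'$. For the face $\sigma$ of the move $l$,
$$V_\sigma(l)\ge u_l+\delta_l,\qquad V_\sigma(l+1)=\max\{u_l,\varepsilon^2\},\qquad\delta_l\ge\varepsilon/2 .$$
Hence $g=Q(l)-Q(l')\ge\log(1+1/(2A))$. By Claim 2, this link takes at most $CRg$ steps and lowers $\log\delta$ by at most $CRg$.

The numbers $g$ sum to at most $3|\Sigma|\Lambda$. So the links of the second kind take at most $CR\Lambda$ steps in total, and lower $\log\delta$ by at most $CR\Lambda$ in total. Each link of the first kind takes at most $k$ steps and raises $\log\delta$ by at least $\log2$. Since $\varepsilon/2\le\delta_l\le E$ at peaks, there are at most $CR\Lambda$ such links. The parts of $I$ before and after the chain have length at most $C\Lambda$. This proves the claim.

We have obtained $R^{m+1}\le|I|\le C\kappa R^{m+1}$, which is impossible for $\kappa<1/C$. □

**Theorem 3.1.** *Assume (O1)–(O5) and $m=m(c,k)\ge1$. Run Algorithm SP with the coefficients (3.2) and arbitrary initial points. Then, for some $\kappa>0$,*
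$$\min_{0\le l\le n}\operatorname{res}(x_l)=O\bigl(\exp(-\kappa n^{m/(m+1)})\bigr).$$
*If (E$_p$) holds for some $p\ge1$, then also, for some $\kappa>0$,*
$$\|x_n-P_\Xi(x_0)\|=O\bigl(\exp(-\kappa n^{m/(m+1)})\bigr).$$

*Proof.* For large $n$, choose $j$ with $2^{j+1}\le n<2^{j+2}$. Apply Proposition 3.2 to $I=[2^j,2^{j+1})$ and $R=2^{j/(m+1)}$. It gives $l\in(n/4,n]$ such that $\delta_t<\exp(-\kappa R^m)$ for $l-k\le t<l+k$. Every index is visited in $[l,l+k)$, so Lemma 2.3(iv) yields $\operatorname{res}(x_l)\le C\exp(-\kappa R^m)$. This proves the first bound, with a smaller $\kappa$. Under (E$_p$), Lemma 2.3(i) and (iii) give $e_n\le Ke_l\le C\operatorname{res}(x_l)^{1/p}$, which proves the second. □

### 3.2. Lower bounds

**Definition 3.2.** An index $i$ is *$m$-sparse* if there are $T\ge k$ and times $t_1<t_2<\cdots$, called *checkpoints*, such that $k\le t_{j+1}-t_j\le T$ and each interval $[t_j,t_j+k)$ contains at most $m$ visits to $i$.

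**Theorem 3.2.** *Suppose that some index is $m$-sparse, and fix any bounded coefficients $\varrho_{t,n}$. In each case below there is a problem on $\mathbb R$ satisfying (O1)–(O5) for which Algorithm SP, started from $x_{-k}=\dots=x_0=0$, has the stated property.*

(i) *If $m\ge1$, the problem satisfies (E$_2$) and, for some $C$,*
$$\min\{e_n,\operatorname{res}(x_n)\}\ge\exp\bigl(-Cn^{m/(m+1)}(\log n)^{1/(m+1)}\bigr)\qquad(n\ge2).$$

(ii) *If $m=0$ and $p>1$ is given, the problem satisfies (E$_p$) and $\inf_{n\ge1}n^{1/(p-1)}e_n>0$. This problem does not depend on the coefficients.*

*Proof.* Let $i$ be $m$-sparse. Let $B\ge1$ bound all $|\varrho_{t,n}|$, and put $\Gamma=B+3$. Take $H_j=\mathbb R$, $L_j$ the identity and $f_j=0$ for all $j$, and take $F_j=0$ for $j\ne i$.

A *profile* is a nonincreasing, $\frac14$-Lipschitz function $\psi:\mathbb R\to[0,\infty)$ whose zero set is $[b,\infty)$ for some $b>0$. It defines $F_i$ by
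$$F_i(y+2\psi(y))=-2\psi(y).$$
The map $y\mapsto y+2\psi(y)$ has difference quotients in $[\frac12,1]$. So $F_i$ is defined on $\mathbb R$, nondecreasing and $1$-Lipschitz, and hence $1$-cocoercive. We have $\Xi=[b,\infty)$, and the algorithm becomes
$$x_{n+1}=\begin{cases}\max\{x_n,\ y_n+\psi(y_n)\}&\text{if }c(n)=i\text{ and }y_n<b,\\x_n&\text{otherwise.}\end{cases}$$
It follows that $0\le x_n<b$ and
$$\delta_n=x_{n+1}-x_n\le(y_n-x_n)^++\psi(x_n),\qquad|F_i|\ge2\psi,\qquad e_n\ge4\psi(x_n).\tag{3.7}$$

Put $\delta_l=0$ for $l<0$. For $n\ge t$, the part of the inertial term inherited from before time $t$ is
$$\tau_{t,n}=\sum_{n-k\le l<t}\varrho_{n-l,n}\delta_l .$$
It vanishes for $n\ge t+k$, and
$$|y_n-x_n-\tau_{t,n}|\le B(x_n-x_t),\qquad|\tau_{t,n}|\le B(x_t-x_{t-k}).\tag{3.8}$$

**Claim 1.** *If $\psi(x_t)\le\lambda$ and every move $l\in[t,n)$ has $\tau_{t,l}\le\lambda$, then $x_n-x_t\le\lambda\Gamma^{n-t}$.*

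By (3.7) and (3.8), $x_{l+1}-x_t\le(1+B)(x_l-x_t)+2\lambda$ for $t\le l<n$. The claim follows by induction.

This already gives (ii). Take $\psi(y)=((b-y^+)^+)^p$ with $pb^{p-1}\le\frac14$. Then (E$_p$) holds by (3.7). At a checkpoint $t$, every later move $l$ has $l\ge t+k$, so $\tau_{t,l}=0$. Claim 1 gives $e_{t_{j+1}}\ge e_{t_j}-\Gamma^Te_{t_j}^p$. Since $e_n$ decreases to zero, the increments of $e_{t_j}^{1-p}$ are bounded, and (ii) follows.

For (i), we change the profile while the algorithm runs.

**Claim 2.** *If two profiles satisfy $\psi'\le\psi$ and agree on $(-\infty,x_t]$, where $x_t$ is generated by $\psi$, then they generate the same $x_0,\dots,x_t$.*

Consider a visit $n<t$ to $i$, and argue by induction. If $y_n\ge b$, neither run moves. If $y_n<b$, then $y_n<x_{n+1}\le x_t$, so $\psi'(y_n)=\psi(y_n)>0$ and both runs take the same step.

*Construction.* Start with $\psi(y)=((b_0-y^+)^+)^2$, where $b_0>0$ is small in terms of $B,k,m,T$. Process the checkpoints in order. At a checkpoint $t$, with current profile $\psi$ and zero set $[b,\infty)$, put
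$$W=b-x_t,\qquad D=\log(1/W),\qquad R=(D/\log D)^{1/m}.$$
The number $b$ will never increase. So $D$ is nondecreasing, and $D$ and $R$ are as large as we need.

Call $t$ *critical* if some visit $n\in[t,t+k)$ to $i$ has $\tau_{t,n}\ge W/D$. At a noncritical checkpoint we keep the profile. At a critical one we shall have
$$\psi(y)=((b-y)^+)^2\qquad(y\ge x_t).\tag{3.9}$$
This is clear at the first critical checkpoint, and Claim 3 carries it to the next one.

At a critical checkpoint, consider the $m$ disjoint open intervals
$$(We^{-Rg},\,We^{-g}),\qquad g=R^s\log D,\quad0\le s<m.$$
They lie below $W/D$. Among the visits $n\in[t,t+k)$ to $i$, at most $m-1$ have $\tau_{t,n}<W/D$. So one of the intervals contains none of these numbers $\tau_{t,n}$. Fix its $g$, and note that $\log D\le g\le D/R$. Put $b'=x_t+We^{-2g}$, keep $\psi$ on $(-\infty,x_t]$, and replace it for $y\ge x_t$ by
$$\psi'(y)=\max\Bigl\{W^2-\tfrac14(y-x_t),\ ((b'-y)^+)^2\Bigr\}.$$
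By (3.9) and $4W^2\le We^{-2g}$, this is a profile with zero set $[b',\infty)$, and $\psi'\le\psi$. By Claim 2, the past is unchanged.

**Claim 3.** *The run of $\psi'$ satisfies*
$$x_n-x_t\le We^{-Rg}\,\Gamma^{n-t}\qquad(n\ge t).\tag{3.10}$$
*If $t'$ is the next critical checkpoint, then $t'-t\ge Rg/(2\log\Gamma)$, and (3.9) holds at $t'$.*

Put $\lambda=We^{-Rg}$, so that $\psi'(x_t)=W^2\le\lambda$. Assume that all moves $l\in[t,n)$ have $\tau_{t,l}\le\lambda$. Then (3.10) holds at $n$ by Claim 1. If $n$ is a visit to $i$ with $\tau_{t,n}>\lambda$, then $n<t+k$, and $\tau_{t,n}\ge We^{-g}$ by the choice of $g$. By (3.8),
$$y_n\ge x_t+We^{-g}-B\Gamma^kWe^{-Rg}\ge b',$$
so $n$ is not a move. Induction proves (3.10).

Next we show that $x_{t'}-x_t\ge We^{-4g}$. Otherwise the values $W',D'$ at $t'$ would satisfy $W'\ge We^{-2g}/2$ and $D'\le2D\le2e^g$. Since $t'-k\ge t$, formula (3.8) would give
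$$|\tau_{t',n}|\le BWe^{-4g}<\tfrac14We^{-3g}\le W'/D',$$
and $t'$ would not be critical. Comparing with (3.10) gives $(t'-t)\log\Gamma\ge(R-4)g\ge Rg/2$. Also $x_{t'}-x_t\ge We^{-4g}\ge4W^2$, so (3.9) holds at $t'$.

**Claim 4.** *If $D_j$ is the value of $D$ at $t_j$, then $D_j\le Ct_j^{m/(m+1)}(\log t_j)^{1/(m+1)}$ whenever $t_j\ge2$.*

At every checkpoint $t$ we have $\psi(x_t)\le W^{3/2}\le W/D$. Indeed, either $\psi(x_t)=W^2$, or $x_t$ lies on the linear piece introduced at the last critical checkpoint. In the second case, let $\bar W,\bar g$ be the values at that checkpoint. Then $\psi(x_t)\le\bar W^2$ and $W\ge\bar We^{-2\bar g}-4\bar W^2\ge\bar W^{4/3}$.

If $t_j$ is noncritical, Claim 1 with $\lambda=W/D$ gives $D_{j+1}\le D_j+C/D_j$. If $t_j$ is critical, (3.10) gives $D_{j+1}\le D_j+3g$.

The function $h(D)=D(D/\log D)^{1/m}$ has derivative at most $2R$. It therefore increases by at most $C$ after a noncritical checkpoint, and by at most $CRg$ after a critical one. Sum these increases over the checkpoints before $t_j$. By Claim 3, all critical checkpoints except the last contribute at most $Ct_j$ in total. The last contributes at most $CD_j$, because $Rg\le D$. Hence
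$$h(D_j)\le C(1+t_j+D_j).$$
Since $h(D)/D\to\infty$, we get $h(D_j)\le C'(1+t_j)$, and the claim follows.

Finally, the profiles decrease to a function $\psi_\infty$, and the numbers $b$ decrease to some $b_\infty$. We have $\psi_\infty(0)=b_0^2$, $\psi_\infty(y)\ge((b_\infty-y^+)^+)^2$, and $\psi_\infty=0$ on $[b_\infty,\infty)$. So $\psi_\infty$ is a profile whose problem satisfies (E$_2$). By Claim 2, it generates the sequence constructed above. For $n\le t_j$,
$$\psi_\infty(x_n)\ge\psi_\infty(x_{t_j})\ge e^{-2D_j}.$$
Take the first checkpoint $t_j\ge n$. Then (3.7) and Claim 4 prove (i). □

**Corollary 3.1.** *Let $c$ be a periodic index control mapping and $m=m(c,k)$. Consider problems satisfying (O1)–(O5), and bounded coefficients fixed in advance.*

(i) *If $m=0$, the worst-case order of $e_n$ under (E$_p$), $p>1$, is $n^{-1/(p-1)}$ for every choice of coefficients. This is always the case when $k\le N$.*

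(ii) *If $m\ge1$, then $m/(m+1)$ is the largest $\alpha$ for which one choice of coefficients gives $e_n=O(\exp(-\kappa n^\alpha))$ on every problem with a Hölder error bound. Here $\kappa>0$ may depend on the problem and the initial points.*

*No periodic control has a larger exponent than the cyclic control, for which $m=\lfloor k/(N+1)\rfloor$.*

*Proof.* Some interval of length $k$ contains exactly $m$ visits to some index. By periodicity, that index is $m$-sparse. Combine Proposition 3.1 with Theorems 3.1 and 3.2. □

**Remark 3.1.** On the problems of Theorem 3.2, the hybrid method [7, Algorithm 1] generates the same points as Algorithm SP. The lower bounds therefore hold for it too.

### 3.3. Independent directions and aperiodic controls

In this subsection we also assume:

- **(O6)** The vectors $a_i$ with $G_i\ne0$ are linearly independent.

The optimality conditions for $x_\star$ give
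$$x_0-x_\star=\sum_{\sigma\in\Sigma_+}\mu_\sigma\nabla r_\sigma,\qquad\mu_\sigma>0,\quad r_\sigma(x_\star)=0,$$
where $\Sigma_+$ contains at most one face of each index. We assume $x_0\notin\Xi$, since otherwise $x_n=x_0$ for all $n\ge0$.

**Proposition 3.3.** *Assume (O1)–(O6). For all large $n$,*
$$r_\sigma(x_n)=U_\sigma(n)\quad(\sigma\in\Sigma_+),\qquad\max_{\sigma\in\Sigma_+}U_\sigma(n)\le e_n\le K\max_{\sigma\in\Sigma_+}U_\sigma(n).\tag{3.11}$$
*If the control is cyclic and $k\le N$, then these levels eventually obey exactly the same recursions as they do without inertia.*

*Proof.* The vector $x_0-x_n$ is a nonnegative combination of the gradients of the constraints active at $x_n$. By (O6), its coordinates with respect to the $a_i$ converge to those of $x_0-x_\star$. So every $\sigma\in\Sigma_+$ eventually has a positive multiplier and is active. The inequalities follow from $r_\sigma(x_\star)=0$ and Lemma 2.3(ii).

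Thus, for large $n$, the value $r_\sigma(x_n)$ changes only at visits to the index of $\sigma$. If the control is cyclic and $k\le N$, none of the $k$ steps before such a visit is another such visit. Hence $r_\sigma(y_n)=r_\sigma(x_n)$, and (2.1) proves the last assertion. □

Since the equations eventually decouple, we can give almost the whole memory to each of them in turn. For $N\ge1$ and $k\ge2$, define
$$c(n)=\begin{cases}(n/k)\bmod(N+1)&\text{if }k\text{ divides }n,\\\lfloor\log_2n\rfloor\bmod(N+1)&\text{otherwise.}\end{cases}\tag{3.12}$$
This is an index control mapping with $\omega=k(N+1)$.

**Theorem 3.3.** *Let $N\ge1$ and $k\ge2$. Assume (O1)–(O6) and (E$_p$) for some $p\ge1$. Use the control (3.12) and the coefficients (3.2) with $m=k-1$. Then, for some $\kappa>0$,*
$$\|x_n-P_\Xi(x_0)\|=O\bigl(\exp(-\kappa n^{(k-1)/k})\bigr).$$
*No index control mapping and bounded coefficients, fixed in advance, give a larger exponent on all such problems.*

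*Proof.* Let $\sigma\in\Sigma_+$ be a face of $i$. By (2.1) and (3.11), a tail of the sequence $\langle a_i,x_n\rangle$ is itself a run of Algorithm SP on $\mathbb R$. In that run, the $i$-th operator is $\varphi_i$ and all the others are zero.

Let $j\equiv i\pmod{N+1}$ be large. Any $k$ consecutive members of $I=[2^j,2^{j+1})$ contain at least $k-1$ visits to $i$. Apply Proposition 3.2 and Lemma 2.3(iv) to the scalar run. They give $l\in I$ with
$$\|G_i(x_l)\|\le C\exp(-\kappa2^{j(k-1)/k}).$$

By (O6), there is a vector $v$ with $\langle\nabla r_\sigma,v\rangle=1$ that is orthogonal to the directions of all the other nonzero operators. At $x=x_\star+U_\sigma(l)v$ we have $\operatorname{res}(x)=\|G_i(x_l)\|$ and $d(x,\Xi)\ge U_\sigma(l)$. So (E$_p$) gives $U_\sigma(l)^p\le C\|G_i(x_l)\|$.

For large $n$, we can choose $j$ as above with $2^{j+1}\le n<2^{j+N+2}$. Since $U_\sigma(n)\le U_\sigma(l)$, the upper bound follows from (3.11).

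For any index control mapping, the index $0$ is $(k-1)$-sparse: take suitably spaced visits to the index $1$ as checkpoints. The problem of Theorem 3.2(i) satisfies (O6), which proves the last assertion. □

## 4. Examples

The following rates are derived exactly and involve no numerical runs.

**Example 4.1.** In [7, Example 4.2] we have $N=3$, $H_0=\mathbb R^5$ and $x_0=(-4,0,4,0,-4)$. The operators are $F_i=\mathrm{Id}-(\mathrm{Id}+\nabla\Phi_i)^{-1}$, with $f_i=0$ and $\Phi_i(y)=(\langle w_i,y\rangle-1)^2$. The numbers $\|w_i\|^2$ are $11,7,6,2$, and the vectors $v_i=L_i^*w_i$ are
$$(1,2,1,2,1),\quad(0,1,3,-1,1),\quad(0,0,1,-1,1),\quad(0,0,0,1,-1).$$
Hence
$$G_i(x)=\frac{2(\langle v_i,x\rangle-1)}{1+2\|w_i\|^2}\,v_i,$$
and (O5) and (O6) hold. Also $x_\star=(-1,-4,2,3,2)$ and
$$x_\star-x_0=3v_0-10v_1+25v_2+12v_3,$$
so every index has a face in $\Sigma_+$.

The slopes $\beta_i$ of the functions $\varphi_i$ are $\frac{22}{23},\frac85,\frac6{13},\frac45$. Take the cyclic control and $k\le3$. By Proposition 3.3 and (2.1), each late cycle multiplies the $i$-th level by $(2+\beta_i)/(2+2\beta_i)$. These factors are $\frac{34}{45},\frac9{13},\frac{16}{19},\frac79$. Therefore
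$$e_n\asymp(16/19)^{n/4}$$
for all bounded inertial coefficients. Table 2 of [7] reports faster decay. The control used there is not specified, and we have not reproduced those runs.

**Example 4.2.** Keep the other data, but let $F_i(y)=\chi(\langle w_i,y\rangle-1)w_i$, where $\chi(s)=s^3$ for $|s|\le1$ and $\chi(s)=\operatorname{sign}s$ otherwise. The solution set is unchanged, and (E$_3$) holds.

For the cyclic control with $k\le3$, Proposition 3.3 gives recursions $U\mapsto U-\eta_iU^3+o(U^3)$ with $\eta_i>0$. So $e_n\asymp n^{-1/2}$ for all bounded coefficients. With $k=4,8,12$, Theorem 3.1 gives stretched-exponential bounds with exponents $\frac12,\frac23,\frac34$. With the control (3.12), Theorem 3.3 gives the exponent $\frac23$ already for $k=3$.

## 5. Conclusions

For split problems with scalar outputs and a Hölder error bound, the speed of the algorithm is governed by how many earlier steps of the same equation remain in memory. Under a periodic control, depth zero gives no worst-case acceleration, and depth $m\ge1$ gives the exact exponent $m/(m+1)$. For independent directions, the general index controls admitted in [7] can be strictly faster than every periodic control.

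Our upper and lower bounds differ by a factor $(\log n)^{1/(m+1)}$ inside the exponential. We have not determined the exponents for outputs of higher dimension, or for coefficients chosen by feedback from the iterates.

## References

[1] Alves, M. M.; Navarro Caballero, J. E.; Geremia, M.; Marcavillaca, R. T. A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities. arXiv:2407.03485 (2024).

[2] Bentley, J. L.; Yao, A. C. An almost optimal algorithm for unbounded searching. *Inform. Process. Lett.* **5** (1976), 82–87.

[3] Borwein, J. M.; Li, G.; Tam, M. K. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.* **27** (2017), 1–33. Preprint version: arXiv:1510.06823.

[4] Combettes, P. L.; Glaudin, L. E. Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **27** (2017), 2356–2380.

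[5] Dong, Q. L.; Huang, J. Z.; Li, X. H.; Cho, Y. J.; Rassias, Th. M. MiKM: multi-step inertial Krasnosel'skii–Mann algorithm and its applications. *J. Global Optim.* **73** (2019), 801–824.

[6] Ha, N. S.; Tuyen, T. M.; Huyen, P. T. V. Inertial proximal point algorithm for the split common solution problem of monotone operator equations. *Comp. Appl. Math.* **42** (2023), Art. 303.

[7] Huyen, P. T. V.; Ha, N. S.; Tuyen, T. M. Two generalized cyclic projection algorithms for solving a class of the split feasibility problem in real Hilbert spaces. *Carpathian J. Math.* **41** (2025), no. 2, 525–541.

[8] Maulén, J. J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (2022).

[9] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[10] Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341** (2008), 276–286.

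[11] Yen, N. D. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.* **20** (1995), 695–708.
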